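# The Optimal Risk Ratio of Early-Stopped Momentum Gradient Descent to Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhou and Fu showed that, for least squares, an early-stopped momentum gradient flow (MGF) has at most 1.5376 times the risk of ridge regression, and at most 1.035 times its Bayes risk under optimal tuning. We bring both constants arbitrarily close to 1 on every design, for MGF with a suitable damping schedule and for two discrete forms of momentum gradient descent (MGD). We also determine how fast the ratio can approach 1. Write the ridge parameter as $\lambda=L\sinh^2\theta$, where $L$ bounds the sample covariance. An average of the first $k$ MGD iterates has at most $\coth^4((k+1)\theta)$ times the ridge risk. Once $(k+1)\theta\ge1$, no $k$-step Krylov method reduces the excess over 1 by more than a constant factor. For the optimally tuned Bayes risk, the best possible ratio is exactly $\coth^2((2k+1)\theta)$, and averaged MGD attains it. For the last iterate of the ordinary heavy-ball method, the best possible constant is $1.285\ldots$

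## 1 Introduction

An optimization algorithm that is stopped early often behaves as though its objective had been penalized. Least squares is the standard setting for measuring this implicit regularization, because the algorithm's path can be compared with the ridge path at every time and on every design.

Our subject is MGD [Polyak, 1964] and its continuous-time form, MGF. We ask how close their risk can be to that of ridge, and how many gradient evaluations a given accuracy requires.

Ali et al. [2019] bounded the risk of gradient flow by 1.6862 times that of ridge. Their constant under optimal Bayes tuning was 1.2147, which Sheng and Ali [2022] lowered to 1.0786. Wang et al. [2022] obtained 1.5376 and 1.035 for MGF; see also [Wang et al., 2023]. To our knowledge these are the best published constants. They correspond to critical damping in every eigendirection, which requires a square root of the sample covariance. The known results for scalar damping are weaker: Nesterov's flow has constant 1.5991 at the optimum, and its bias relative to ridge is unbounded along the path [Sheng and Ali, 2022]. Later comparisons treat conjugate gradients [Hucker et al., 2025] and random designs [Wu et al., 2025; Kim et al., 2026], with larger or unspecified constants.

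We prove the following results, with no rank assumption on the design.

- **Constants tending to 1.** With a damping schedule indexed by $b\ge3$, the constants 1.5376 and 1.035 become $(1+\frac1{4(b-1)})^2$ and $1+\frac{27b}{256(b-1)^3}$. This holds for MGF and for the last iterate of MGD with a look-ahead gradient (Theorems 1 and 2).
- **The optimal rate.** Averaged MGD has ratio $1+\varepsilon$ along its whole path, under a calibration $\lambda_k\approx L\log^2(1/\varepsilon)/(4k^2)$. We prove matching lower bounds for all Krylov estimators, including adaptive ones. For the Bayes risk the two bounds are equal (Theorem 3).
- **The sharp heavy-ball constant.** Without look-ahead or averaging, the best constant for scalar nonnegative momentum is $1.285\ldots$, and it is approached with $\lambda_k\asymp k^{-2}$ (Theorem 4). Some modification of that method is therefore necessary to approach 1.
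- **The original flow.** For the unchanged, critically damped flow, a new calibration lowers 1.5376 to 1.277 (Proposition 2).

The dynamics we use have precedents. The scheduled flow is a case of system (1.9) of Boţ and Nguyen [2024], who relate it to a vanishing Tikhonov term. Its discrete version is a momentum form of the iteration of Halpern [1967]; compare [Tran-Dinh, 2022]. Recovering ridge by averaging iterates is an idea of Neu and Rosasco [2018], extended to Nesterov's method by Wu et al. [2020]. Chebyshev acceleration for a single linear system [Golub and Varga, 1961] and lower bounds from least favorable spectra [Nemirovsky, 1992] are classical. Our contribution is the uniform relative risk bounds and their optimality.

## 2 The Momentum Methods and Ridge

### 2.1 Momentum Gradient Flow with Scheduled Damping

Let $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. Let $\hat\Sigma=X^{\rm T}X/n$ have orthonormal eigenvectors $v_i$ and eigenvalues $s_i\in[0,L]$. The gradient of $\|y-X\beta\|^2/(2n)$ is $g(\beta)=\hat\Sigma\beta-X^{\rm T}y/n$. MGD and MGF are
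$$\beta^{(k+1)}=\beta^{(k)}+\mu_k(\beta^{(k)}-\beta^{(k-1)})-\eta_k\,g(\beta^{(k)}),\qquad \beta^{(0)}=\beta^{(-1)}=0,\tag{1}$$
$$\beta''+D\beta'+g(\beta)=0,\qquad \beta(0)=\beta'(0)=0.\tag{2}$$

Put $\hat\beta^{\rm ls}=\hat\Sigma^+X^{\rm T}y/n$. Each method that we construct returns an estimator of the form
$$\hat\beta_H=(I-H(\hat\Sigma))\hat\beta^{\rm ls},\qquad H(0)=1.$$
We call $H$ its *residual*. Since $g(\hat\beta_H)=-\hat\Sigma H(\hat\Sigma)\hat\beta^{\rm ls}$, the residual solves the method's own equation with $g(\beta)$ replaced by $sH$ and with initial value 1.

Fix $b\ge3$. *Scheduled MGF* is (2) with
$$D(t)=\frac{2b+1}{t}I+\frac t2\hat\Sigma .\tag{3}$$
This damping satisfies the condition $D\succ2\hat\Sigma^{1/2}$ of Wang et al. [2022] at every time. It needs no spectral information, because $\frac t2\hat\Sigma\beta'+g(\beta)=g(\beta+\frac t2\beta')$.

Its discrete counterpart, *look-ahead MGD*, starts from zero, takes $0<\eta\le1/L$, and iterates
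$$\beta^{(k+1)}=\beta^{(k)}+\frac{k(\beta^{(k)}-\beta^{(k-1)})-\eta\, g\big(\beta^{(k)}+k(\beta^{(k)}-\beta^{(k-1)})\big)}{k+b+1}.\tag{4}$$

**Lemma 1.** *The residuals of scheduled MGF and look-ahead MGD are*
$$H(s,t)=b\int_0^1(1-x)^{b-1}e^{-xst^2/4}\,dx,\qquad H_k(s)=b\int_0^1(1-x)^{b-1}(1-\eta sx)^k\,dx .$$

*Proof.* Let $w=st^2/4$. Integrating the $x$-derivative of $(1-x)^be^{-wx}$ over $[0,1]$ shows that the first formula satisfies
$$wH_w+(b+w)H=b.\tag{5}$$
Differentiating (5), we get
$$H_{tt}+\Big(\frac{2b+1}t+\frac{st}2\Big)H_t+sH=s\big[wH_{ww}+(b+1+w)H_w+H\big]=0.$$
Also $H=1$ and $H_t=0$ at $t=0$. The solution is unique: for the difference $d$ of two solutions, $\|d'\|^2+d^{\rm T}\hat\Sigma d$ is nonincreasing and starts at zero.

Let $z=\eta s$. Integrating the derivative of $(1-x)^b(1-zx)^k$ shows that the second formula satisfies
$$(k+b)H_k-k(1-z)H_{k-1}=b\qquad(k\ge0).\tag{6}$$
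The difference of (6) at $k+1$ and at $k$ is the residual form of (4). ∎

### 2.2 Averaged Momentum Gradient Descent

Run (1) with $\mu_k=1$, $\eta_0=2/L$ and $\eta_k=4/L$ for $k\ge1$. This is the iteration of Wang et al. [2022] with zero damping, and it does not involve $\lambda$. The residual of $\beta^{(j)}$ is $T_j(1-2s/L)$. Here $T_j$ and $U_j$ denote the Chebyshev polynomials of the first and second kind.

Throughout the paper, $k\ge1$ and
$$N=k+1,\qquad \lambda=L\sinh^2\theta\quad(\theta>0),\qquad s=L\sin^2\phi\quad(0\le\phi\le\pi/2).$$
A primed sum has its $j=0$ term halved. We consider two averages ${\sum}'_{j\le k}p_j\beta^{(j)}\big/{\sum}'_{j\le k}p_j$:

- the *sinh average*, with $p_j=\sinh(2(N-j)\theta)$;
- the *cosh average*, with $p_j=\cosh((2k+1-2j)\theta)$.

### 2.3 Basic Comparisons with Ridge

The ridge estimator $\hat\beta^{\rm ridge}(\lambda)=(X^{\rm T}X+n\lambda I)^{-1}X^{\rm T}y$ has residual $R=1/(1+u)$, where $u=s/\lambda$. For any residual $H$, define the relative error $\Delta=H/R-1$. For $s>0$,
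$$\frac HR=1+\Delta,\qquad \frac{1-H}{1-R}=1-\frac\Delta u .\tag{7}$$

**Lemma 2.** *For scheduled MGF with $\lambda=4b/t^2$, and for look-ahead MGD with $\lambda=b/(\eta k)$,*
$$0\le\Delta\le\frac{w}{(b-1+w)^2},\qquad\text{where } w=bu.$$

*Proof.* For the flow, $w=st^2/4$, and (5) gives
$$\Delta=-\frac{wH_w}b=w\int_0^1x(1-x)^{b-1}e^{-wx}\,dx.$$
Apply $1-x\le e^{-x}$ and extend the integral to $[0,\infty)$.

For the iteration, $w=kz$ with $z=\eta s\in[0,1]$. By (6),
$$\Delta=\frac{k(1-z)}b(H_{k-1}-H_k)=w(1-z)\int_0^1x(1-x)^{b-1}(1-zx)^{k-1}dx\le\frac{w(1-z)}{(b-1+w-z)^2}.$$
Since $b-1+w\ge2$, we have $\sqrt{1-z}\le1-z/2\le1-z/(b-1+w)$, which gives the claim. ∎

**Lemma 3.** *The sinh average and the cosh average have, respectively,*
$$\Delta=\frac{\sin^2N\phi}{\sinh^2N\theta}\qquad\text{and}\qquad\Delta=\sqrt u\;\frac{\sin((2k+1)\phi)}{\sinh((2k+1)\theta)} .$$

*Proof.* The Chebyshev generating functions are
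$${\sum_{j\ge0}}'T_j(x)\zeta^j=\frac{1-\zeta^2}{2(1-2x\zeta+\zeta^2)},\qquad\sum_{j\ge0}U_j(\xi)\zeta^j=\frac1{1-2\xi\zeta+\zeta^2}.$$
The first series at $\xi$ minus the first series at $x$ equals $2(\xi-x)\zeta$ times the product of the two displayed series. Comparing coefficients of $\zeta^N$ gives
$$T_N(\xi)-T_N(x)=2(\xi-x)\,{\sum_{j<N}}'\,U_{N-1-j}(\xi)\,T_j(x).\tag{8}$$
Take $x=1-2s/L=\cos2\phi$ and $\xi=1+2\lambda/L=\cosh2\theta$. Then $\xi-x$ is a constant multiple of $1+u$, and $U_{N-1-j}(\xi)=\sinh(2(N-j)\theta)/\sinh2\theta$. Dividing (8) by its value at $s=0$ gives
$$1+\Delta=\frac{T_N(\xi)-T_N(x)}{T_N(\xi)-1},$$
which is the first formula.

For the second, subtract (8) at $N=k$ from (8) at $N=k+1$. With $U_{-1}=0$, the weights become
$$U_{k-j}(\xi)-U_{k-1-j}(\xi)=\cosh((2k+1-2j)\theta)/\cosh\theta.$$
Normalizing as before,
$$\Delta=\frac{T_k(x)-T_{k+1}(x)}{T_{k+1}(\xi)-T_k(\xi)}=\frac{\sin\phi\,\sin((2k+1)\phi)}{\sinh\theta\,\sinh((2k+1)\theta)}.$$
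Finally, $\sqrt u=\sin\phi/\sinh\theta$. ∎

## 3 Measures of Risk

We use the model of Ali et al. [2019] and Wang et al. [2022], which specifies only means and covariances. The design is fixed, and
$$y\mid\beta_0\sim(X\beta_0,\sigma^2I),\qquad \beta_0\sim\big(0,\tfrac{r^2}pI\big),\qquad x_0\sim(0,\Sigma),$$
with $x_0$ independent of $(y,\beta_0)$. Put $\alpha=r^2n/(\sigma^2p)$.

The estimation, in-sample and out-of-sample losses are
$$\|\hat\beta-\beta_0\|^2,\qquad \tfrac1n\|X(\hat\beta-\beta_0)\|^2,\qquad \big(x_0^{\rm T}(\hat\beta-\beta_0)\big)^2.$$
A risk is an expected loss given $\beta_0$. A Bayes risk also averages over $\beta_0$. By *the five risks* we mean those in Theorem 1 of Wang et al. [2022]: the estimation risk, the in-sample risk and the three Bayes risks.

**Lemma 4.** *Each of the five risks has the form*
$${\rm Risk}(\hat\beta_H)=\sum_i\omega_i\Big[\gamma_iH(s_i)^2+\frac{\sigma^2}n\,\frac{(1-H(s_i))^2}{s_i}\Big],\tag{9}$$
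*where $\omega_i,\gamma_i\ge0$ do not depend on $H$, and the second term is zero if $s_i=0$. Moreover:*

*(i) Let $\rho(H)=\sup_{0<s\le L}\max\{|1+\Delta|,\,|1-\Delta/u|\}$. Each of the five risks is at most $\rho(H)^2$ times that of ridge. For the estimation risk, no smaller constant holds for all problems with $\|\hat\Sigma\|\le L$.*

*(ii) At $\lambda=1/\alpha$, each summand of a Bayes risk with $s_i>0$ is $1+\Delta^2/u$, evaluated at $s_i$, times the corresponding ridge summand.*

*Proof.* Given $\beta_0$, the error $\hat\beta_H-\beta_0$ has mean $-H(\hat\Sigma)\beta_0$ and covariance $\frac{\sigma^2}n\hat\Sigma^+(I-H(\hat\Sigma))^2$. This gives (9), with $\omega_i$ equal to $1$, $s_i$ or $v_i^{\rm T}\Sigma v_i$, and $\gamma_i$ equal to $(v_i^{\rm T}\beta_0)^2$ or $r^2/p$. Summands with $s_i=0$ are the same for all residuals.

The upper bound in (i) follows from (7). For sharpness, take $p=1$ and either $\beta_0=0$ or $|\beta_0|\to\infty$.

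In (ii), the ratio of the summands is $R(1+\Delta)^2+(1-R)(1-\Delta/u)^2$. This equals $1+\Delta^2/u$ because $1-R=uR$. ∎

By (ii), ridge with $\lambda=1/\alpha$ minimizes each Bayes risk over all residuals. No comparison can therefore hold with a constant below 1.

## 4 Relative Risk Bounds

### 4.1 Relative Estimation Risk and Prediction Risk

**Theorem 1.** *Let $\hat\beta$, $\lambda$, $\delta_0$ and $\delta_1$ be given by a row of the following table, with any $t>0$ or $k\ge1$.*

| $\hat\beta$ | $\lambda$ | $\delta_0$ | $\delta_1$ |
|---|---|---|---|
| scheduled MGF | $4b/t^2$ | $\dfrac1{4(b-1)}$ | $\dfrac b{(b-1)^2}$ |
| look-ahead MGD | $b/(\eta k)$ | $\dfrac1{4(b-1)}$ | $\dfrac b{(b-1)^2}$ |
| sinh average | $L\sinh^2\theta$ | $\dfrac1{\sinh^2N\theta}$ | $\dfrac{N^2\sinh^2\theta}{\sinh^2N\theta}$ |

*For every design with $\|\hat\Sigma\|\le L$, every signal and each of the five risks,*
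$$(1-\delta_1)^2\,{\rm Risk}(\hat\beta^{\rm ridge}(\lambda))\le{\rm Risk}(\hat\beta)\le(1+\delta_0)^2\,{\rm Risk}(\hat\beta^{\rm ridge}(\lambda)).$$
*In the last row, $(1+\delta_0)^2=\coth^4N\theta$. The first row needs no bound on $\|\hat\Sigma\|$.*

*Proof.* In each row,
$$0\le\Delta\le\min\{\delta_0,\ \delta_1u\},\qquad\delta_1\le1.\tag{10}$$
For the first two rows, this follows from Lemma 2 and $(b-1+w)^2\ge\max\{4(b-1)w,(b-1)^2\}$. For the third, it follows from Lemma 3, $|\sin N\phi|\le N\sin\phi$ and $\sinh N\theta\ge N\sinh\theta$. Both ratios in (7) therefore lie in $[1-\delta_1,1+\delta_0]$. Substitute this into (9). ∎

**Remark 1.** Fix $A>0$ and take $\theta=A/N$ at step $k$. A single run of MGD then has ratio at most $\coth^4A$ at every stopping time, under the calibration
$$\lambda_k=L\sinh^2\frac{A}{k+1}\sim\frac{A^2L}{k^2}.$$
Look-ahead MGD needs no averaging, but it takes at least $bL/\lambda$ steps to reach $\lambda$.

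**Remark 2.** We can also bound the out-of-sample risk at a fixed signal, which Wang et al. [2022] do not compare. In each row of the table, and for every $\Sigma$,
$${\rm Risk}^{\rm out}(\hat\beta;\beta_0)\le\Big(1+\delta_1\sqrt{1+\|X\beta_0\|^2/\sigma^2}\Big)^2\,{\rm Risk}^{\rm out}(\hat\beta^{\rm ridge}(\lambda);\beta_0).$$
To see this, fix $x_0$ and write $x_0^{\rm T}(\hat\beta-\hat\beta^{\rm ridge})=c^{\rm T}y$. By (10), $|H-R|\le\delta_1(1-R)$. Hence
$$\sigma^2\|c\|^2=\frac{\sigma^2}n\sum_{s_i>0}(v_i^{\rm T}x_0)^2\frac{(H(s_i)-R(s_i))^2}{s_i}\le\delta_1^2\,{\rm Var}(x_0^{\rm T}\hat\beta^{\rm ridge}).$$
Now use $\mathbb E(c^{\rm T}y)^2\le\|c\|^2(\|X\beta_0\|^2+\sigma^2)$, average over $x_0$, and apply Minkowski's inequality.

### 4.2 Relative Risks at the Optima

**Theorem 2.** *Fix one of the three Bayes risks, and let ${\rm Risk}^*=\inf_\lambda{\rm Risk}(\hat\beta^{\rm ridge}(\lambda))$.*

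*(i) Scheduled MGF satisfies*
$${\rm Risk}^*\le\inf_{t>0}{\rm Risk}(\beta(t))\le\Big(1+\frac{27b}{256(b-1)^3}\Big){\rm Risk}^*.$$
*The same bounds hold for the $k$-th iterate of look-ahead MGD, for any $k\ge b\alpha L$ with $\eta=b\alpha/k$.*

*(ii) Let $L\sinh^2\theta=1/\alpha$. The sinh average has risk at most $(1+\delta_0\delta_1)\,{\rm Risk}^*$. The cosh average has risk at most $\coth^2((2k+1)\theta)\,{\rm Risk}^*$.*

*Proof.* Take $t=2\sqrt{b\alpha}$ for the flow, so that $\lambda=1/\alpha$ in every case. Lemma 4(ii) gives the lower bound and reduces the upper bounds to estimates of $\Delta^2/u$.

In (i), Lemma 2 gives $\Delta^2/u\le bw/(b-1+w)^4$. The right side is largest at $w=(b-1)/3$, where it equals $27b/(256(b-1)^3)$.

In (ii), (10) gives $\Delta^2/u\le\delta_0\delta_1$ for the sinh average. Lemma 3 gives $\Delta^2/u\le1/\sinh^2((2k+1)\theta)$ for the cosh average. ∎

### 4.3 Averaging Without Storing the Iterates

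The weights in Remark 1 change with $k$. Even so, $O(A)$ stored vectors suffice, and the stopping time need not be known in advance. For $i\ge1$, define
$$S_i(N)={\sum_{j<N}}'\binom{N-j+i-1}{2i-1}\beta^{(j)},$$
and put $S_0(N)=\beta^{(N)}$. Pascal's rule gives the update
$$S_i(N+1)=2S_i(N)-S_i(N-1)+S_{i-1}(N).$$
We use the standard expansions
$$U_j(1+\tfrac\ell2)=\sum_{i\ge1}\binom{j+i}{2i-1}\ell^{i-1},\qquad T_N(1+\tfrac\ell2)=\sum_{i\ge0}\kappa_i\ell^i,\quad\kappa_i=\frac{\prod_{l=0}^{i-1}(N^2-l^2)}{(2i)!}.$$

**Proposition 1.** *Let $A\ge1$, $m=\lceil4A\rceil$, $\ell=4\sinh^2(A/N)$ and $Z=\sum_{i=1}^m\kappa_i\ell^i$. For every $k\ge1$, each of the five risks of $Z^{-1}\sum_{i=1}^m\ell^iS_i(N)$ is at most*
$$\Big(1+\frac1{\sinh^2A-1/32}\Big)^2$$
*times that of ridge with $\lambda=L\sinh^2(A/N)$.*

*Proof.* Put $z=4s/L=\ell u$. Let $d_i$ be $S_i(N)$ with each $\beta^{(j)}$ replaced by $T_j(1-z/2)$. Comparing powers of $\ell$ in (8), with $\xi=1+\ell/2$, gives
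$$\kappa_i=d_i+zd_{i+1}\qquad(i\ge0).$$
Setting $z=0$ shows that $\kappa_i$ is the total weight in $S_i(N)$. Hence $|d_i|\le\kappa_i$. The estimator is a convex combination of iterates, and its residual $H=Z^{-1}\sum_{i=1}^m\ell^id_i$ is at most 1. Multiplying $H$ by $1+z/\ell$ and using the last display, we get
$$Z\Delta=1-d_0-\ell^mzd_{m+1}.$$
Here $0\le1-d_0\le2$, and $0\le zd_{m+1}=\kappa_m-d_m\le2\kappa_m$. It follows that
$$-2\le\Delta\le\frac2Z,\qquad 0\le1-\frac\Delta u\le1+\frac{\kappa_{m+1}\ell^{m+1}}Z.$$

If $N\le m$, then $\kappa_i=0$ for $i>m$. Otherwise $A/N<1/4$, so $N\sqrt\ell\le2.022A$. In either case, for $i>m$,
$$\kappa_i\ell^i\le\frac{(2.022A)^{2i}}{(2i)!}\le\Big(\frac{2.75A}i\Big)^{2i}\le2^{-i}.$$
Since $\sum_{i\ge1}\kappa_i\ell^i=2\sinh^2A$, we obtain $Z\ge2\sinh^2A-1/16$ and $\rho(H)\le1+2/Z$. Apply Lemma 4(i). ∎

## 5 Optimality of the Bounds

Suppose that a method starts at zero, evaluates $k$ gradients, and stays in the span of the gradients it has seen. Its output then lies in the Krylov space
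$$\mathcal K_k={\rm span}\{\hat\Sigma^jX^{\rm T}y:0\le j<k\}.$$
This covers MGD with any scalar coefficients, Nesterov's method, conjugate gradients, and all averages of their iterates.

Let $C(k,\lambda)$ be the infimum, over estimators with values in $\mathcal K_k$, of the worst-case ratio of their estimation risk to that of $\hat\beta^{\rm ridge}(\lambda)$. The worst case is over all problems with $\|\hat\Sigma\|\le L$. Define $C^{\rm B}(k,\lambda)$ in the same way for the Bayes estimation risk, over problems with $\alpha=1/\lambda$.

**Theorem 3.** *For all $k\ge1$ and $\lambda=L\sinh^2\theta$,*
$$\Big(1+\tfrac14e^{-2N\theta}\Big)^2\le C(k,\lambda)\le\coth^4N\theta,\qquad C^{\rm B}(k,\lambda)=\coth^2((2k+1)\theta).$$
*The lower bounds hold even for the oracle that returns the point of $\mathcal K_k$ closest to $\beta_0$.*

*Proof.* The upper bounds are Theorems 1 and 2. Let $\mathcal P$ be the affine space of polynomials of degree at most $k$ with $H(0)=1$. Then $\mathcal K_k=\{\hat\beta_H:H\in\mathcal P\}$. We first prove the lower bounds for a fixed $H\in\mathcal P$, and then allow $H$ to depend on the data.

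*Step 1: a fixed polynomial and a fixed signal.* Put $\varepsilon=\rho(H)-1\ge0$. Then $-\varepsilon u\le\Delta\le\varepsilon$, so $|\Delta|\le\varepsilon(1+u)$ on $[0,L]$. The polynomial $\Delta=(1+s/\lambda)H-1$ has degree at most $N$, and $\Delta(-\lambda)=-1$.

Let $q=e^{-2\theta}$ and $s(\zeta)=\frac L4(2-\zeta-\zeta^{-1})$. Then $s(q)=-\lambda$. On $|\zeta|=1$ we have $s(\zeta)\in[0,L]$ and $1+u=|1-q\zeta|^2/(1-q)^2$. The function
$$\frac{\zeta^N\Delta(s(\zeta))}{(1-q\zeta)^2}$$
is holomorphic on the closed unit disc, and its modulus on the boundary is at most $\varepsilon/(1-q)^2$. The maximum principle at $\zeta=q$ gives $\varepsilon\ge q^N/(1+q)^2\ge q^N/4$.

*Step 2: a fixed polynomial and the Bayes risk.* Let $H^*$ and $\Delta^*$ belong to the cosh average. By Lemma 3, $\Delta^*/\sqrt u$ alternates between the values $\pm1/\sinh((2k+1)\theta)$ at the $k+1$ points
$$\phi=\frac{(2i+1)\pi}{2(2k+1)},\qquad 0\le i\le k.$$
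Suppose that $|\Delta|/\sqrt u$ were strictly smaller than $1/\sinh((2k+1)\theta)$ at all these points. Then $H^*-H=R(\Delta^*-\Delta)$ would alternate strictly in sign there. It would have $k$ positive zeros and a zero at the origin, which is impossible for a nonzero polynomial of degree at most $k$. Hence
$$\sup_{0<s\le L}\,(1+\Delta^2/u)\ge\coth^2((2k+1)\theta).$$

*Step 3: a least favorable mixture.* For $s\in(0,L]$, consider the nonnegative convex quadratic functions of $H$
$$f^1_s=(1+\Delta(s))^2,\qquad f^2_s=(1-\Delta(s)/u)^2,\qquad f^3_s=1+\Delta(s)^2/u.$$
Let $\mathcal F$ consist of all $f^1_s$ and $f^2_s$ in the fixed-signal case, and of all $f^3_s$ in the Bayes case. Let $C$ be the claimed lower bound, and fix $0<C'<C$.

By Steps 1 and 2, the closed sets $\{H\in\mathcal P:f(H)\le C'\}$, $f\in\mathcal F$, have empty intersection. Any $k$ of them with distinct values of $s$ have compact intersection. So some finite subfamily, involving at least $k$ distinct values of $s$, satisfies $\max_ff>C'$ on $\mathcal P$.

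The convex minimax theorem now gives a probability vector $(\pi_f)$ on this subfamily with $F=\sum_f\pi_ff\ge C'$ on $\mathcal P$. After decreasing $C'$ by an arbitrarily small amount, we may assume that every $\pi_f$ is positive. Then $F$ has a positive definite Hessian on $\mathcal P$.

*Step 4: a least favorable problem.* Take $n=p$, $X=\sqrt n\,{\rm diag}(\sqrt{s_i})$, and Gaussian noise with $\sigma^2=n$. Coordinate $i$ of $\hat\beta_H-\beta_0$ is
$$-H(s_i)\beta_{0,i}+(1-H(s_i))\,\xi_i/\sqrt{s_i},$$
where the $\xi_i$ are independent standard normals. For large $M$, each $f$ in the subfamily contributes coordinates with eigenvalue $s$, as follows:

- $f=f^1_s$ contributes one coordinate, with $\beta_{0,i}^2=M\pi_f/R(s)^2$;
- $f=f^2_s$ contributes $\lfloor M\pi_fs/(1-R(s))^2\rfloor$ coordinates, with $\beta_{0,i}=0$;
- $f=f^3_s$ contributes $\lfloor M\pi_f(s+\lambda)\rfloor$ coordinates, with independent $\beta_{0,i}\sim\mathcal N(0,1/\lambda)$.

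By (9), the ridge risk divided by $M$ tends to 1. By the law of large numbers, the coefficients of the random quadratic $H\mapsto\|\hat\beta_H-\beta_0\|^2/M$ converge in probability to those of $F$. Since the Hessian of $F$ is positive definite, the minimum over $\mathcal P$ converges in probability to $\min F\ge C'$. Fatou's lemma gives
$$\liminf_{M\to\infty}\frac1M\,\mathbb E\min_{\beta\in\mathcal K_k}\|\beta-\beta_0\|^2\ge C'.$$
Let $C'\uparrow C$. ∎

**Remark 3.** The function $\coth^4N\theta$ is convex in $e^{-2N\theta}$, and $\coth^41<1+15e^{-2}$. For $N\theta\ge1$, Theorem 3 therefore gives
$$\tfrac12e^{-2N\theta}\le C(k,\lambda)-1\le15e^{-2N\theta}.$$
For $\lambda\le L$ and $0<\varepsilon<1$, ratio $1+\varepsilon$ thus needs $(\log(1/\varepsilon)+O(1))/(2\theta)$ gradient evaluations, and averaged MGD achieves this count. Note that $\theta\sim\sqrt{\lambda/L}$ as $\lambda/L\to0$.

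## 6 The Unmodified Methods

### 6.1 The Last Heavy-Ball Iterate

For $0<\tau<1$, define
$$B(\tau)=\max_{w\ge0}\,e^{-w}(1+w/\tau)=e^{\tau-1}/\tau,\qquad V(\tau)=\max_{w>0}\,(1-e^{-w})(1+\tau/w).$$
The function $B$ decreases from $\infty$ to 1, while $V$ is increasing and exceeds 1. Let $\tau_*$ be their unique crossing point, and let $c_*=B(\tau_*)$.

The maximizer $w$ in $V(\tau)$ is the unique solution of $\tau=w^2/(e^w-1-w)$, and then $V=(e^w-2+e^{-w})/(e^w-1-w)$. Write $w_*$ for the maximizer at $\tau_*$. Evaluating these formulas at $w=2.93$, $2.934$ and $2.94$ gives
$$2.93<w_*<2.94,\qquad0.577<\tau_*<0.581,\qquad1.1336<c_*<1.1337.$$
Thus $c_*^2=1.285\ldots$

For the upper bound we use a Gegenbauer iteration, a relative of the $\nu$-methods of inverse problems [Hanke, 1991; Pagliana and Rosasco, 2019]. It is (1) with
$$\mu_k=\frac k{k+a-1},\qquad\eta_k=(1+\mu_k)\eta,\qquad a\ge50,\quad0<\eta\le\frac1{aL}.\tag{11}$$
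The lower bound uses log-concavity of the residual before its first zero, a device familiar from the analysis of conjugate gradients.

**Lemma 5.** *If all $\mu_j\ge0$ and $\eta_j>0$, then every zero of the residual $H_k$ of (1) is real and positive.*

*Proof.* We may take $\mu_0=0$. By its recurrence, $H_k$ is the determinant of the symmetric tridiagonal matrix with diagonal entries $1+\mu_j-\eta_js$ for $0\le j<k$, and off-diagonal entries $\sqrt{\mu_j}$ for $1\le j<k$. Its zeros are real because ${\rm diag}(\eta_j)\succ0$. For $s\le0$, induction gives $H_{j+1}\ge H_j\ge1$. ∎

**Lemma 6.** *Under (11), let $w=\eta s\,k(k+a-1)/a$. For $0\le s\le L$,*
$$|H_k(s)-e^{-w}|\le\frac6{a(w+2)}.$$

*Proof.* Let $z=\eta s\le1/a$. It is a positive multiple of $w$, and primes below denote derivatives in $w$. The recurrence identifies $H_k$ as $C_k^{\nu}(1-z)/C_k^{\nu}(1)$, where $C_k^\nu$ is the Gegenbauer polynomial with $\nu=(a-1)/2$. This polynomial satisfies
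$$(1-x^2)C_{xx}-axC_x+k(k+a-1)C=0$$
[Szegő, 1975, §4.7]. So $h(w)=H_k(s)$ satisfies
$$Ph''+(1-z)h'+h=0,\qquad P=w(2-z)/a.\tag{12}$$

Put $W=w+2$ and $Y=W(h-e^{-w})$. Then $PY''+QY'+GY=-Wf$, where
$$Q=1-z-2P/W,\qquad G=1-Q/W,\qquad f=(P+z)e^{-w}.$$
These coefficients satisfy
$$0\le P'\le\frac2a,\qquad1-\frac5a\le Q\le1,\qquad G\ge\frac12,\qquad0\le f\le\frac{(2w+1)e^{-w}}a.$$
Also $Q'\le2P/W^2\le4/(aW)$, so $G'\ge(Q-4/a)/W^2\ge0$.

The energy $\mathcal E=Y^2+PY'^2/G$ vanishes at $w=0$. Since $2Q-P'\ge3/2$,
$$G\mathcal E'\le-(2Q-P')Y'^2-2WfY'\le\tfrac23W^2f^2.$$
Therefore
$$Y^2\le\mathcal E\le\frac4{3a^2}\int_0^\infty(w+2)^2(2w+1)^2e^{-2w}\,dw=\frac{103}{3a^2}<\frac{36}{a^2}.\qquad∎$$

**Theorem 4.** *(i) Under (11), for every $k\ge1$, each of the five risks of $\beta^{(k)}$ is at most $(c_*+5/a)^2$ times that of ridge with*
$$\lambda_k=\frac{\tau_*a}{\eta k(k+a-1)}.$$

*(ii) Let $\lambda\le L/10$. Choose any $k$ and any $\mu_j\ge0$, $\eta_j>0$ in (1), independently of $(X,y)$. The worst-case ratio of the estimation risk of $\beta^{(k)}$ to that of $\hat\beta^{\rm ridge}(\lambda)$ is at least $c_*^2$. The worst-case Bayes ratio at $\alpha=1/\lambda$ is at least $1.078$.*

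*Proof.* (i) In the notation of Lemma 6, $u=w/\tau_*$. Equation (12) gives $h'(0)=-1$. By Lemma 5, $h=\prod_j(1-w/w_j)$ with $w_j>0$ and $\sum_j1/w_j=1$. Hence $1-w\le h\le e^{-w}$ on $[0,1]$.

Consider first $|1+\Delta|=|h|(1+w/\tau_*)$. For $w\le1$ it is at most $B(\tau_*)=c_*$. For $w\ge1$, Lemma 6 bounds it by
$$\frac{1+1/\tau_*}e+\frac6{a\tau_*}\le1.006+\frac{10.4}a\le c_*+\frac5a.$$
Next consider $|1-\Delta/u|=|1-h|(1+\tau_*/w)$. For $w\le0.55$ it is at most $w+\tau_*<c_*$. For $w\ge0.55$, Lemma 6 bounds it by
$$V(\tau_*)+\frac{6(1+\tau_*/0.55)}{2.55a}\le c_*+\frac5a.$$
Apply Lemma 4(i).

(ii) Regard $H=H_k$ as a function of $u$. Fix $\tau>0$ and $0<u_1<u_2\le10$. At least one of the following holds:

- (a) $H(u_0)=0$ for some $u_0\in(0,u_2]$;
- (b) $H(u_1)\ge e^{-\tau u_1}$;
- (c) $H(u_2)\le e^{-\tau u_2}$.

Indeed, if (a) fails, then $\log H$ is concave on $[0,u_2]$ by Lemma 5. So $H(u_2)\le H(u_1)^{u_2/u_1}$, and the failure of (b) implies (c).

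Take $\tau=\tau_*$, $u_1=(1-\tau_*)/\tau_*$ and $u_2=w_*/\tau_*$. In case (a), $\rho(H)\ge1+1/u_2>c_*$. In case (b), $\rho(H)\ge B(\tau_*)=c_*$. In case (c), $\rho(H)\ge V(\tau_*)=c_*$. Lemma 4(i) gives the first claim.

For the Bayes ratio, take $\tau=0.457$, $u_1=0.7$ and $u_2=10$. In the three cases, $\sup\Delta^2/u$ is at least
$$\frac1{10},\qquad\frac{(1.7e^{-0.3199}-1)^2}{0.7},\qquad\frac{(1-11e^{-4.57})^2}{10},$$
respectively. Each exceeds $0.078$. Apply Lemma 4(ii) with $p=1$. ∎

### 6.2 The Critically Damped Flow

Wang et al. [2022] state their bounds for constant $D\succ2\hat\Sigma^{1/2}$. A further restriction is needed: with $D=\mu I$ and $\mu\to\infty$, the flow at any fixed time tends to zero. Their experiments take $D$ just above $2\hat\Sigma^{1/2}$, so we compare with that critical damping.

**Proposition 2.** *Let $D=2\hat\Sigma^{1/2}$ in (2). Under the calibration $\lambda=2/t^2$, the best constant valid for all five risks is $81e^{-4}=1.483\ldots$ Under $\lambda=9/(4t^2)$, the constant $1.277$ is valid.*

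*Proof.* The residual is $H=(1+x)e^{-x}$, with $x=t\sqrt s$. Let $\lambda=c/t^2$ with $2\le c<3$. Then $1+\Delta=H\cdot(1+x^2/c)$ has derivative $xe^{-x}(2+2x-x^2-c)/c$. Its maximum is
$$\max\{1,\ 2(1+x_c)^2e^{-x_c}/c\},\qquad x_c=1+\sqrt{3-c}.$$
This equals $9e^{-2}$ for $c=2$, and it is less than $1.13$ for $c=9/4$.

By Lemma 4(i), it remains to show that $(1-H)(1+c/x^2)\le9/8$ for $c\le9/4$. It suffices to prove that
$$\psi(x)=\frac98\cdot\frac{x^2}{x^2+9/4}-1+H\ge0.$$
This is immediate for $x\ge4.25$. The derivative $\psi'=x[(1+4x^2/9)^{-2}-e^{-x}]$ has the sign of $\chi=x/2-\log(1+4x^2/9)$. We have $\chi(0)=0$ and $\chi(4.25)<0$, and $\chi'$ has the sign of $4x^2-16x+9$. So on $(0,4.25]$, the function $\chi$ is first positive and then negative. On that interval, $\psi\ge\min\{\psi(0),\psi(4.25)\}=0$. ∎

## 7 Numerical Values

The table evaluates the bounds above, rounded upward; it involves no simulation. The last column assumes tuning to $\lambda=1/\alpha$. The rows for the sinh average hold for every $k\ge1$, because $N\sinh(A/N)$ decreases in $N$.

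| Method | Whole path | Bayes optimum |
|---|---|---|
| Gradient flow [Ali et al., 2019; Sheng and Ali, 2022] | 1.6862 | 1.0786 |
| Critical MGF [Wang et al., 2022] | 1.5376 | 1.035 |
| Critical MGF, $\lambda=9/(4t^2)$ | 1.277 | – |
| Heavy ball (11), $a=1000$ | 1.297 | – |
| Scheduled MGF or look-ahead MGD, $b=4$ | 1.174 | 1.016 |
| Scheduled MGF or look-ahead MGD, $b=26$ | 1.021 | 1.0002 |
| Sinh average, $A=3$ | 1.021 | 1.002 |
| Sinh average, $A=5$ | 1.0004 | 1.00001 |

## 8 Conclusion

Early-stopped momentum methods can match the risk of ridge to any relative accuracy, uniformly over designs, signals and stopping times. A look-ahead gradient is enough, and averaging reaches a given accuracy with the optimal number of gradient evaluations. The last iterate of the ordinary heavy-ball method cannot do this: its best constant is $1.285\ldots$

Two questions remain. One is the exact value of $C(k,\lambda)$, whose excess over 1 we have determined within a factor of 30 when $N\theta\ge1$. The other is whether the optimal rate can be attained along the whole path with a number of stored vectors that does not grow with the accuracy.
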